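# ROOT MONOTONICITY FOR HEIGHT-RESTRICTED SEARCH TREES BY A SINGLE EXCHANGE

Claude

*Autonomous unpublished manuscript*

*Optimal binary search trees, bounded height, monotonicity of roots*

Wessner [8] proved that, for nonnegative weights, the optimal roots of a binary search tree of bounded height move to the right as the interval of keys moves to the right. This extends a theorem of Knuth [5], and it yields an optimal tree with \(n\) keys and height at most \(L\) in time \(O(Ln^2)\). Itai [4] obtained the same bound for depth-restricted alphabetic trees. This note gives a direct proof of Wessner's theorem, including ties, zero weights and unsuccessful searches. We draw two optimal trees inside one complete binary tree, and give one of them the right-hand position of each common key and the other the left-hand position. If their roots were in the wrong order, this trades the roots at no cost.

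The simplest earlier route known to us is the quadrangle-inequality method of Yao [9], which was formalized in [6] and related to total monotonicity in [2], and which adapts to a height bound. Like Wessner's argument, it first proves an inequality among four optimal costs, by induction through the dynamic programming recurrence with cases on the positions of optimal roots. A second argument then passes from costs to roots. The proof below needs no such inequality, induction or cases, and does not use the recurrence.

Its ingredients have precedents. Taking the coordinatewise maximum and minimum of two optima is the basic device of optimization on lattices (Topkis [7]). Filling an empty node with a neighboring key comes from Hibbard's deletion procedure [3]. Counting left and right edges separately is familiar from average-case analysis (see, e.g., [1]). What we add is the observation that this count makes the whole cost a sum of terms each depending on the position of a single key, so that the lattice device applies.

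Let \(p_1,\dots,p_n\) and \(q_0,\dots,q_n\) be nonnegative weights. For \(0\le i\le j\le n\), a *tree for* \((i,j)\) is a binary tree whose internal nodes are the *keys* \(i+1,\dots,j\) and whose external nodes are the *gaps* \(i,\dots,j\), both in symmetric order. Thus key \(k\) lies between gaps \(k-1\) and \(k\). With the root at level zero, the height of the tree is the largest level of a gap, and its cost is

\[
\sum_{k=i+1}^{j}p_k\bigl(\operatorname{level}(\text{key }k)+1\bigr)+\sum_{k=i}^{j}q_k\operatorname{level}(\text{gap }k).
\]

Write \(c(i,j,v)\) for the least cost of a tree for \((i,j)\) of height at most \(v\). Such a tree exists exactly when \(j-i<2^v\); otherwise put \(c(i,j,v)=\infty\). When \(0<j-i<2^v\), let \(R(i,j,v)\) be the set of roots of the trees attaining this least cost.

Fix \(v\ge1\). Take the complete binary tree with levels \(0,\dots,v-1\), call its root \(\rho\), and compare its nodes in symmetric order. A *placement for* \((i,j)\) is any sequence of its nodes

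\[
x_{i+1}<x_{i+2}<\dots<x_j ,
\]

and we say that key \(k\) occupies \(x_k\). The trees for \((i,j)\) of height at most \(v\) are precisely the placements in which no empty node has an occupied child.

Let \(\operatorname{left}(u)\) and \(\operatorname{right}(u)\) count the left and right edges on the path from \(\rho\) to a node \(u\). For every placement \(x\), whether or not it is a tree, define \(F(x)=\sum_k f_k(x_k)\), where

\[
f_k(u)=p_k\bigl(\operatorname{level}(u)+1\bigr)+q_{k-1}\bigl(\operatorname{left}(u)+1\bigr)+q_k\bigl(\operatorname{right}(u)+1\bigr). \tag{1}
\]

Note that \(f_k\) does not depend on \(i\) or \(j\).

**Lemma.** *If \(0<j-i<2^v\), the minimum of \(F\) over all placements for \((i,j)\) is \(c(i,j,v)\), and \(k\in R(i,j,v)\) if and only if some minimizing placement has \(x_k=\rho\).*

**Proof.** First let \(x\) be a tree, and let \(i<k\le j\). The path to gap \(k\) reaches key \(k\), goes right once, and afterwards goes only left. It therefore has \(\operatorname{right}(x_k)+1\) right edges. Symmetrically, the path to gap \(k-1\) has \(\operatorname{left}(x_k)+1\) left edges. The path to gap \(i\) has no right edges, and the path to gap \(j\) has no left edges. So the coefficient of each gap weight in \(F(x)\) is the level of that gap, and \(F(x)\) is the cost of the tree.

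It remains to turn an arbitrary placement into a tree without increasing \(F\) or moving a key away from \(\rho\). While some empty node \(u\) has an occupied left (right) child, move to \(u\) the largest (smallest) key in its left (right) subtree. The nodes between the old position and \(u\) are empty, so the keys stay in order. The key moves to a proper ancestor, so no term of (1) increases, and a key at \(\rho\) is never moved. The sum of the levels of the keys decreases, so the process ends in a tree. ∎

The lemma lets us optimize over increasing sequences in place of trees. As in [8], for nonempty sets of integers write \(A\le B\) if, whenever \(a\in A\), \(b\in B\) and \(b<a\), we also have \(b\in A\) and \(a\in B\).

**Theorem.** *Let the weights be nonnegative. If \(i\le i'\), \(j\le j'\), \(0<j-i<2^v\) and \(0<j'-i'<2^v\), then \(R(i,j,v)\le R(i',j',v)\). In particular, if \(j-i\ge2\) and \(c(i,j,v)<\infty\), then*

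\[
R(i,j-1,v)\le R(i,j,v)\le R(i+1,j,v).
\]

The last assertion is Wessner's theorem; the condition \(j-i\ge 2\) only ensures that its three sets are defined.

**Proof.** Let \(a\in R(i,j,v)\) and \(b\in R(i',j',v)\) with \(b<a\). The keys common to the two intervals are \(i'+1,\dots,j\), and they include \(a\) and \(b\) because \(i'<b<a\le j\). By the lemma there are minimizing placements \(x\) for \((i,j)\) and \(y\) for \((i',j')\) with \(x_a=y_b=\rho\). For each common key \(k\) put

\[
x'_k=\max(x_k,y_k),\qquad y'_k=\min(x_k,y_k),
\]

and let \(x'\) and \(y'\) agree with \(x\) and \(y\), respectively, on their other keys.

Both \(x'\) and \(y'\) are placements. Indeed, the maximum and the minimum of two strictly increasing sequences are strictly increasing. The other keys of \(x'\) precede the common keys, which have moved only to the right. The other keys of \(y'\) follow the common keys, which have moved only to the left.

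Each common key has kept or swapped its two positions, so

\[
F(x')+F(y')=F(x)+F(y).
\]

Since \(x\) and \(y\) are minimizing, so are \(x'\) and \(y'\). Finally,

\[
x_b<x_a=\rho=y_b<y_a
\]

gives \(x'_b=\rho\) and \(y'_a=\rho\). By the lemma, \(b\in R(i,j,v)\) and \(a\in R(i',j',v)\). ∎

For completeness we recall how the time bound follows, as in [5, 8]. The complete binary tree plays no part in the computation. We have \(c(i,i,v)=0\), and for \(0<j-i<2^v\), splitting a tree at its root gives

\[
c(i,j,v)=w(i,j)+\min_{i<k\le j}\bigl(c(i,k-1,v-1)+c(k,j,v-1)\bigr), \tag{2}
\]

where \(w(i,j)=p_{i+1}+\dots+p_j+q_i+\dots+q_j\) is available from prefix sums. The minimizers in (2) form the set \(R(i,j,v)\). Let \(r(i,j,v)\) be the least of them, so that \(r(j-1,j,v)=j\). Since \(A\le B\) implies \(\min A\le\min B\), the theorem gives

\[
r(i,j-1,v)\le r(i,j,v)\le r(i+1,j,v)\qquad(2\le j-i<2^v),
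\]

and only this range of \(k\) has to be searched. For fixed \(v\) and \(d=j-i\), with \(2\le d<2^v\), the number of candidates is

\[
\sum_{i=0}^{n-d}\bigl(r(i+1,i+d,v)-r(i,i+d-1,v)+1\bigr)
=r(n-d+1,n,v)-r(0,d-1,v)+n-d+1<2n .
\]

Entries with \(d\ge2^v\) are infinite and need no search. Taking \(v\) and then \(d\) in increasing order, we obtain an optimal tree for every feasible height bound \(v\le L\) with \(O(Ln^2)\) arithmetic operations and comparisons.

The inequality on which the earlier proofs rest is a by-product of the same exchange. For \(i\le i'\le j\le j'\) it reads

\[
c(i,j,v)+c(i',j',v)\le c(i,j',v)+c(i',j,v),
\]

and Wessner's lemma is the case \(i'=i+1\), \(j'=j+1\). If the right side is finite, take optimal trees \(x\) for \((i,j')\) and \(y\) for \((i',j)\), a tree without keys being the empty placement with \(F=0\). The nodes \(x_{i+1},\dots,x_{i'}\), followed by the maxima on the common keys, form a placement for \((i,j)\). The minima, followed by \(x_{j+1},\dots,x_{j'}\), form a placement for \((i',j')\). Their values of \(F\) add up to the right side, and by the lemma they add up to at least the left side.
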